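# Minimax Analysis of Riemannian Barycenter Schemes: the Price of Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a factor $\log^2 n$, how small the mean squared gradient of the robust barycenter objective can be made from $n$ observations on a Hadamard manifold of curvature at least $-\kappa^2$. The analysis of Durmus, Jiménez, Moulines, Said and Wai gives a bound of order at best $\sqrt{(1+\kappa)/n}$. First, we show that their scheme, run with geometric stepsizes, attains $\log^2((1+\kappa)n)/n$. Second, we show that no estimator does better than $\log^2\kappa/(n\log^2 n)$, even with full knowledge of the manifold and of the sample. The cost of curvature is therefore a squared logarithm. Third, as a tool, we show that any finite family of Lipschitz convex functions is approximately realized by distance functions on a Hadamard manifold. As an application, we find the exact worst-case order of the best-tuned scheme on positive definite matrices.

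## 1 Introduction

Given independent observations $X_1,\dots,X_n$ with law $\pi$ on a Hadamard manifold $\Theta$ with distance $\rho$, we consider the problem

$$
\text{find }\theta\in\Theta\text{ with }\operatorname{grad}f(\theta)\approx0,\quad\text{where}\quad f(\theta)=\int\ell(\rho(\theta,x))\,\pi(dx),\quad \ell(t)=\sqrt{1+t^2}-1. \tag{1}
$$

The minimizer of $f$ is the robust barycenter of Durmus, Jiménez, Moulines, Said and Wai [10, Section 4.2]. They compute it with the stochastic approximation (SA) scheme

$$
\theta_{k+1}=\operatorname{Exp}_{\theta_k}\Big\{\eta_{k+1}\operatorname{Exp}^{-1}_{\theta_k}(X_{k+1})\big/\sqrt{1+\rho^2(\theta_k,X_{k+1})}\Big\}, \tag{2}
$$

a variant of the recursive barycenters of [22, 2]. When the curvature is at least $-\kappa^2$, they show that $\operatorname{grad}f$ is $(1+\kappa)$-Lipschitz. Their general theory then bounds $\mathbb E\|\operatorname{grad}f\|^2$ at a random iterate by a quantity of order at best $\sqrt{(1+\kappa)/n}$. We ask how far this can be improved, by (2) or by any other method.

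When the error is measured by the distance to the barycenter, parametric rates hold with no lower bound on the curvature [22, 6, 5], including for the loss $\ell$ [20]. These rates do not control the gradient, which measures how well the population is centered in the tangent space at the estimate. Negative curvature is known to increase the number of first-order *queries* needed in convex optimization [15, 8, 7]. Such bounds do not apply to an estimator that sees the points $X_i$, and hence the entire sampled losses.

In Euclidean stochastic convex optimization, recursive regularization [1, 12] gives a squared gradient of order $1/n$ times the cube of a logarithm of the smoothness. By contrast, stochastic gradient descent with the usual stepsizes is limited to $n^{-1/2}$ [9]. Foster et al. [12] ask whether any dependence on smoothness is needed when the sampled losses are fully known. For (1), we know of no earlier lower bound on the sample size that grows with $\kappa$.

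We obtain the following results.

- The last iterate of (2) with geometric stepsizes satisfies $\mathbb E\|\operatorname{grad}f(\theta_n)\|^2=\mathcal O(\log^2((1+\kappa)n)/n)$. No regularization, averaging or restart is used; see Theorem 2.
- For $\kappa\ge n^C$, every estimator has worst-case risk at least $c\min\{1,\log^2\kappa/(n\log^2n)\}$; see Theorem 6. Thus no guarantee can be free of both curvature and dimension, and the exponent $2$ of $\log\kappa$ is optimal.
- We give an explicit metric of nonpositive curvature that turns a convex stochastic program into a barycenter problem; see Theorem 5.
- On products of hyperbolic planes, and hence on positive definite matrices, no stepsizes in $(0,1/2]$ improve on $\log^2\kappa/n$; see Theorem 7.

The manifolds in our lower bounds depend on $n$ and $\kappa$, and those of Theorem 6 have very large dimension. We do not determine the rate in fixed dimension.

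**Notations.** The letters $c,C$ denote positive universal constants that may change between occurrences. We write $[M]=\{1,\dots,M\}$, and $u=u^+-u^-$ for the coordinatewise positive and negative parts of a vector. Convex means geodesically convex. We use freely that, on a Hadamard manifold, $\rho$ is jointly convex and projections onto closed convex sets are $1$-Lipschitz.

The loss in [10] has a cut-off $\delta$, which we set to $1$ by rescaling the metric. For general $\delta$, replace $\kappa$ by $\kappa\delta$ and measure distances and gradients in units of $\delta$.

## 2 The Recursive Barycenter Scheme

We work under the following assumption.

**A1.** *$\Theta$ is a Hadamard manifold with $-\kappa^2\le\sec\le0$. The $X_k$ are i.i.d. with law $\pi$, which has a finite first moment.*

By [10, Appendix D.2], each function $\ell(\rho(\cdot,x))$ is then smooth, convex and $1$-Lipschitz. Its Hessian is positive definite and bounded by $L=1+\kappa$. The curvature does not enter the following inequality, which is of the type known for proximal steps [3].

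**Lemma 1.** *Assume A1 and $\eta_{k+1}\le1$. Let $\mathcal F_k=\sigma(X_1,\dots,X_k)$. For any $\mathcal F_k$-measurable point $y$,*

$$
\tfrac12\mathbb E[\rho^2(\theta_{k+1},y)\mid\mathcal F_k]\le\tfrac12\rho^2(\theta_k,y)+\eta_{k+1}\{f(y)-f(\theta_k)\}+\tfrac12\eta_{k+1}^2 .
$$

*Proof.* See Appendix A.1. ∎

**Theorem 2.** *Assume A1 and $n\ge2$. Set $\Delta=f(\theta_0)-\inf f$, $\Lambda=\log((1+\kappa)n^2)$ and $\beta=\min\{1/2,\Lambda/n\}$. With $\eta_k=(1-\beta)^{k-1}/2$, the scheme (2) satisfies*

$$
\mathbb E\|\operatorname{grad}f(\theta_n)\|^2\le(2\Delta\Lambda+8\Lambda^2)/n .
$$

*Proof.* See Appendix A.2. ∎

Geometric stepsizes are known to help the last iterate in least squares [13], and the use of past iterates as comparison points comes from [21]. Our proof applies Lemma 1 twice, at the current iterate and at its proximal point. The two distance terms cancel. What remains says that the rate of descent can increase by only $\mathcal O(\beta^2)$ per step.

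## 3 General Estimators

We now allow any measurable, possibly randomized, function $\hat\theta$ of $X_1,\dots,X_n$. It may depend on the manifold. We restrict the data as follows, so that $\Delta\le1/2$ and the bound of Theorem 2 is at most $9\Lambda^2/n$.

**A2.** *$\pi$ is supported in the closed unit ball centered at $\theta_0$.*

### 3.1 From Convex Functions to Barycenter Problems

The construction has three steps. The first gives Euclidean convex functions such that the gradient flows of any $n$ of them are trapped in a convex set on which the average gradient is large.

**Proposition 3.** *Let $n\ge2$ and $1\le K\le\sqrt n$ be integers, and set $M=2^{14}Kn^2$ and $\varepsilon=K/(1300\sqrt n)$. There are convex $C^1$ functions $g_1,\dots,g_M$ on some $\mathbb R^m$, with average $\bar g$, and closed convex sets $\mathsf C_S\ni0$, indexed by the $n$-element subsets $S$ of $[M]$, such that:*

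*(a) each $g_v$ is $1$-Lipschitz with $H$-Lipschitz gradient, where $1\le H\le n^{CK}$, and $\bar g(0)-\inf\bar g\le1$;*

*(b) the outer normals of all the sets $\mathsf C_S$ lie in one closed orthant;*

*(c) for some $\zeta>0$, $\langle\nabla g_v(x),\nu\rangle\ge\zeta|\nu|$ whenever $v\in S$ and $\nu$ is an outer normal of $\mathsf C_S$ at $x$;*

*(d) $|\nabla\bar g|\ge\varepsilon$ on every $\mathsf C_S$.*

*Proof.* See Appendix B.1. ∎

The functions encode $K$ stages at separated scales. A function used to pass one stage is switched off at later stages. Using it also displaces some private coordinates, each of which retains a slope $\alpha\asymp K/n$. Passing more than half of the stages displaces more than $n$ coordinates, at a cost of $n\alpha^2\asymp K^2/n$.

Three earlier ideas enter here. Adaptive stages exhaust a sample in [16]. Displacements accumulate in fresh coordinates in [17]. Fine oscillations are absorbed by strong convexity in [23].

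In Euclidean space, an estimator could simply leave $\mathsf C_S$. The second step prevents this by making the space branch outside $\mathsf C_S$. The correct branch is a bit $\omega_S$ known exactly to the indices outside $S$, as in the secret sharing scheme of [18]. One hidden direction per subset also appears in [11].

**Proposition 4.** *In the setting of Proposition 3, let $\gamma=\varepsilon^2/(20H)$. There is a pointed Hadamard manifold $(\mathcal N,o)$ with $\sec\ge-n^{CK}$, and there are convex $5$-Lipschitz functions $G_{v,\omega}$ on it, indexed by $v\in[M]$ and by bit strings $\omega=(\omega_S)_S$, such that:*

*(a) $G_{v,\omega}$ depends on $\omega$ only through $(\omega_S)_{S\not\ni v}$;*

*(b) for any $q\in\mathcal N$ and any two strings differing in exactly one bit, one of the two strings, $\omega$, admits a point $q'$ with $\rho(q',o)\le103/\varepsilon$ and*

$$
\bar G_\omega(q)-\bar G_\omega(q')\ge\frac{\varepsilon}{16}\rho(q,q')+\frac\gamma2,\qquad \bar G_\omega=\frac1M\sum_vG_{v,\omega}. \tag{3}
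$$

*Proof.* See Appendix B.2. ∎

The third step replaces arbitrary convex functions by distances to points.

**Theorem 5.** *Let $0<h\le1$, $R\ge10$ and $J\ge2$. Let $(\mathcal N,o)$ be a Hadamard manifold with $\sec\ge-h^{-2}$. Let $G_1,\dots,G_J$ be convex $\frac1{20}$-Lipschitz functions on $\mathcal N$ that vanish at $o$. Let $\mathbb H$ be the $J$-dimensional hyperbolic space of curvature $-9h^{-2}$, and write $|w|$ for the distance to its origin $0$.*

*Then $\mathcal N\times\mathbb H$ carries a smooth metric $\mathrm g$, between $0.9$ and $1.1$ times the product metric, with $-Ch^{-2}\le\sec\le0$. It contains points $\xi_1,\dots,\xi_J$, within distance $R$ of $(o,0)$, such that:*

*(a) $\rho_{\mathrm g}((q,0),\xi_j)\le R+G_j(q)+h+\rho^2(q,o)/R$ whenever $\rho(q,o)\le R$;*

*(b) $\rho_{\mathrm g}((q,w),\xi_j)\ge R+G_j(q)-3h-|w|$ for all $(q,w)$ and all $j$. For each $w$, the term $-|w|$ can be replaced by $+|w|/2$ for all but at most one $j$.*

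*Proof.* See Appendix B.3. ∎

The metric is locally $\mathrm g_0-2\,dF\,d\Phi$, where $\mathrm g_0$ is the product metric and $F,\Phi$ are convex. The Gauss equation shows that this modification preserves nonpositive curvature.

### 3.2 The Minimax Lower Bound

**Theorem 6.** *There are $c,C>0$ such that the following holds for all $n\ge2$ and $\kappa\ge n^C$. There exist $(\Theta,\theta_0)$ and a finite set of laws satisfying A1 and A2 such that every estimator $\hat\theta$ satisfies, under one of these laws,*

$$
\mathbb P\left(\|\operatorname{grad}f(\hat\theta)\|^2\ge c\min\Big\{1,\frac{\log^2\kappa}{n\log^2n}\Big\}\right)\ge\frac12 .
$$

*Proof.* Fix an integer $1\le K\le\sqrt n$ and take the objects of Proposition 4. Choose $h\in[n^{-CK},\gamma/2000]$ with $\sec\mathcal N\ge-h^{-2}$. Set $D=103/\varepsilon$ and $R=D^2/h$.

Apply Theorem 5 to the functions $\{G_{v,\omega}-G_{v,\omega}(o)\}/100$, indexed by the pairs $j=(v,(\omega_S)_{S\not\ni v})$. Let $\Theta$ be $\mathcal N\times\mathbb H$ with the metric $R^{-2}\mathrm g$, and let $\theta_0=(o,0)$. Let $\pi_\omega$ be uniform on the $M$ points $\xi_{v,\omega}$. Then A2 holds and $\sec\Theta\ge-CR^2h^{-2}\ge-n^{CK}$.

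Fix $\omega$, and let $G$ be the average of its $M$ normalized functions. Put $\tilde f=R\{f-\ell(1)\}/\ell'(1)$. Convexity of $\ell$, Theorem 5(b) and $M\ge8$ give

$$
\tilde f(q,w)\ge G(q)-3h+|w|/4 .
$$

If $\rho(q',o)\le D$, Theorem 5(a) bounds the distance from $(q',0)$ to $\xi_j$ by $R+e_j$, where $e_j=G_j(q')+2h$ and $|e_j|\le D$. Since $\ell$ is increasing, $\ell''\le1$ and $\ell'(1)=2^{-1/2}$,

$$
\tilde f(q',0)\le G(q')+2h+D^2/R=G(q')+3h .
$$

Whenever (3) holds, the inequality $6h<\gamma/200$ therefore yields

$$
\tilde f(q,w)-\tilde f(q',0)>\frac{\varepsilon}{1600}\{\rho(q,q')+|w|\}\ge\frac{\varepsilon}{1760}\,\rho_{\mathrm g}((q,w),(q',0)).
$$

By convexity, the $\mathrm g$-gradient of $\tilde f$ at $(q,w)$ has norm at least $\varepsilon/1760$. Hence $\|\operatorname{grad}f(q,w)\|\ge\varepsilon/2500$ in $\Theta$.

Now draw $\omega$ uniformly. Write $X_i=\xi_{v_i,\omega}$, with $v_1,\dots,v_n$ independent and uniform on $[M]$. Condition on the $v_i$ and on the randomness of the estimator, and choose an $n$-element set $S$ containing every $v_i$. By Proposition 4(a), flipping $\omega_S$ changes neither the sample nor $\hat\theta=(q,w)$. By Proposition 4(b), (3) holds for at least one of the two values of $\omega_S$.

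Thus $\|\operatorname{grad}f(\hat\theta)\|\ge\varepsilon/2500$ with probability at least $1/2$, on average over $\omega$ and hence for some $\omega$. It remains to take $K=\lfloor\min\{\sqrt n,\log\kappa/(C\log n)\}\rfloor$. ∎

By Theorems 2 and 6, the sample size needed to reach a small fixed accuracy as $\kappa\to\infty$ lies between constant multiples of $(\log\kappa/\log\log\kappa)^2$ and $\log^2\kappa$. The proof of Theorem 6 also applies to $\ell(t)=t^2/2$, that is, to the ordinary Fréchet mean.

## 4 Application to Positive Definite Matrices

For the scheme (2) itself, the factor $\log^2n$ can be removed, and a familiar manifold suffices.

**Theorem 7.** *Let $n\ge2$, $\kappa\ge n^C$, and let $\eta_1,\dots,\eta_n\in(0,1/2]$ be deterministic. On some product of hyperbolic planes of curvature $-\kappa^2$, there is a law satisfying A2 for which (2) gives*

$$
\mathbb E\|\operatorname{grad}f(\theta_n)\|^2\ge c\min\{1,\log^2\kappa/n\}.
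$$

*Proof.* See Appendix C. ∎

Consider positive definite matrices with the affine-invariant metric, the example mentioned in [10]. The block-diagonal matrices with $2\times2$ blocks of determinant one form a totally geodesic product of hyperbolic planes. Take cut-off $\delta\ge n^C$ and data within distance $\delta$ of the identity. Theorems 2 and 7 then show that the best-tuned scheme has worst-case risk, over all matrix sizes, of exact order $\delta^2\min\{1,\log^2\delta/n\}$.

## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. *NeurIPS*, 2018.

[2] M. Arnaudon, C. Dombry, A. Phan, and L. Yang. Stochastic algorithms for computing means of probability measures. *Stochastic Process. Appl.*, 2012.

[3] M. Bačák. Computing medians and means in Hadamard spaces. *SIAM J. Optim.*, 2014.

[4] R. L. Bishop and B. O'Neill. Manifolds of negative curvature. *Trans. Amer. Math. Soc.*, 1969.

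[5] Y. Boukhateb, V.-E. Brunel, and A. J. Stromme. Geometry and barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909.

[6] V.-E. Brunel and J. Serres. Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069.

[7] C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815.

[8] C. Criscitiello and N. Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. *COLT*, 2023.

[9] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

[10] A. Durmus, P. Jiménez, É. Moulines, S. Said, and H.-T. Wai. Convergence analysis of Riemannian stochastic approximation schemes. arXiv:2005.13284.

[11] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.

[12] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

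[13] R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. *NeurIPS*, 2019.

[14] R. E. Greene and H. Wu. $C^\infty$ convex functions and manifolds of positive curvature. *Acta Math.*, 1976.

[15] L. Hamilton and A. Moitra. A no-go theorem for acceleration in the hyperbolic plane. arXiv:2101.05657.

[16] M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.

[17] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

[18] M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. *IEEE Globecom*, 1987.

[19] B. O'Neill. *Semi-Riemannian Geometry*. Academic Press, 1983.

[20] C. Schötz. Transformed Fréchet means for robust estimation in Hadamard spaces. arXiv:2511.06933.

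[21] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

[22] K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338, 2003.

[23] L. Tian and J. O. Royset. Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.

## A Proofs of Section 2

### A.1 Proof of Lemma 1

Put $r=\rho(\theta_k,X_{k+1})$, $t=\rho(y,X_{k+1})$ and $s=\eta_{k+1}/\sqrt{1+r^2}\le1$. The point $\theta_{k+1}$ lies at fraction $s$ of the geodesic from $\theta_k$ to $X_{k+1}$. Nonpositive curvature and $\rho(\theta_k,y)\ge|t-r|$ give

$$
\rho^2(\theta_{k+1},y)\le(1-s)\rho^2(\theta_k,y)+st^2-s(1-s)r^2\le\rho^2(\theta_k,y)+2sr(t-r)+s^2r^2 .
$$

Here $sr=\eta_{k+1}\ell'(r)\le\eta_{k+1}$ and $\ell'(r)(t-r)\le\ell(t)-\ell(r)$. Take the conditional expectation. ∎

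### A.2 Proof of Theorem 2

If $\Lambda>n/2$, the bound exceeds $1$ and is trivial. So assume $\beta=\Lambda/n$. For the analysis, continue the recursion indefinitely. The steps are summable, so $\theta_k$ has a limit $\theta_\infty$. Define

$$
\tau_k=\sum_{j>k}\eta_j=\frac{(1-\beta)^k}{2\beta},\qquad \phi_k=\mathbb E[f(\theta_k)-f(\theta_\infty)],\qquad I_k=\sum_{j\ge k}\eta_{j+1}\phi_j .
$$

Then $\eta_{k+1}=\beta\tau_k$ and $\frac12\sum_{j>k}\eta_j^2\le\beta\tau_k^2/3$. Summing Lemma 1 from time $k$ onward gives, for bounded $\mathcal F_k$-measurable $y$,

$$
\tfrac12\mathbb E\rho^2(\theta_\infty,y)+I_k\le\mathbb E\big[\tfrac12\rho^2(\theta_k,y)+\tau_k\{f(y)-f(\theta_\infty)\}\big]+\beta\tau_k^2/3 .
$$

Write $D_k=\mathbb E\rho^2(\theta_k,\theta_\infty)$. The choice $y=\theta_k$ gives

$$
D_k/2+I_k\le\tau_k\phi_k+\beta\tau_k^2/3 .
$$

Next let $y$ minimize $\frac12\rho^2(\theta_k,\cdot)+\tau_kf$. Comparing $y$ with $\theta_\infty$ along each sample path, the bracket is at most $\frac12\rho^2(\theta_k,\theta_\infty)$. Hence

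$$
I_k\le D_k/2+\beta\tau_k^2/3 .
$$

Adding the two inequalities gives $\tau_k\phi_k\ge2I_k-2\beta\tau_k^2/3$. Therefore

$$
I_{k+1}=I_k-\beta\tau_k\phi_k\le(1-2\beta)I_k+2\beta^2\tau_k^2/3 .
$$

Since $0\le1-2\beta\le(1-\beta)^2$, the ratio $J_k=I_k^+/\tau_k^2$ satisfies $J_{k+1}\le J_k+3\beta^2$. The inequality at $k=0$ gives $J_0\le\beta\Delta+\beta/3$. Thus $J_n\le\beta\Delta+\beta/3+3n\beta^2$.

Let $\mathcal R=\mathbb E\|\operatorname{grad}f(\theta_n)\|^2$. For $i\ge n$, we have $\rho(\theta_i,\theta_n)\le\tau_n$, so $\mathbb E\|\operatorname{grad}f(\theta_i)\|^2\ge\mathcal R-2L\tau_n$. The Hessian bound then gives

$$
\phi_i-\phi_{i+1}\ge\eta_{i+1}\mathbb E\|\operatorname{grad}f(\theta_i)\|^2-L\eta_{i+1}^2/2\ge\eta_{i+1}(\mathcal R-3L\tau_n).
$$

Summing twice, $I_n\ge(\mathcal R-3L\tau_n)\tau_n^2/(2-\beta)$. Consequently

$$
\mathcal R\le2J_n+3L\tau_n\le\frac{2\Delta\Lambda+\Lambda+6\Lambda^2+3/(2\Lambda)}{n}.
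$$

The claim follows because $\Lambda\ge\log4$. ∎

## B Proofs of Section 3

### B.1 Proof of Proposition 3

Set $\alpha=K/(64n)$. The variables are $p_k\in\mathbb R^{[M]}$ and $y_k\in\mathbb R^{2^{[M]}}$ for $k\in[K]$, together with $z\in\mathbb R^{[M]\times[n+1]}$.

**Switches.** Fix a smooth $s:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. For $u\in[M]$ and $B\subset[M]$, define

$$
\vartheta_{k,u}=\frac\pi2\,s\Big(\sum_{j<k}\{1-s(|p_j|^2/2)\}\,s(8np_{j,u})\Big),\qquad
\psi_k(B)=\prod_{u\in B}\sin\vartheta_{k,u}\prod_{u\notin B}\cos\vartheta_{k,u}.
$$

Then $\psi_k$ is a nonnegative unit vector. Put $\psi_{k,v}(B)=\psi_k(B)\mathbf 1_{v\notin B}$. We record three properties.

1. If $|p_j|\le1$ and $p_{j,u}\ge1/(8n)$ for some $j<k$, then $\psi_k$ is supported on sets containing $u$.
2. We have $\psi_{k,v}=\psi_k$ for all but at most $M/32$ indices $v$. Indeed, $\vartheta_{k,v}>0$ requires $|p_j|^2<2$ and $p_{j,v}>1/(16n)$ for some $j$. This allows at most $512n^2$ indices for each $j$.
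3. There is $1\le Q\le n^C$ such that, along any line,

$$
|\dot\psi_{k,v}|^2+|\ddot\psi_{k,v}|\le Q\sum_{j<k:\,|p_j|<2}|\dot p_j|^2 .
$$

For property 3, note that all partial derivatives of $\psi_k$ in the angles are unit vectors. The first two derivatives of the angles are bounded by a polynomial in $n$, and $M\le n^C$. A block with $|p_j|\ge2$ has no local influence on the angles.

**Functions.** For a compact convex set $W$, let $\chi_W(u)=\max_{w\in W}\{\langle w,u\rangle-|w|^2/2\}$. This function is convex, and its gradient is the projection $P_W$. We use

$$
W=\{w:|w^+|\le4,\ |w^-|\le4\},\qquad W'=\{w:0\le w_{u,i}\le\alpha,\ |w|\le1\}.
$$

The map $P_W$ projects $u^+$ and $u^-$ separately onto the ball of radius $4$. In particular, $\min\{|u|,4\}\le|P_W(u)|\le4\sqrt2<6$.

Let $t_k=(1+6QM)^{-k}$ and

$$
g^0_v=\frac1K\sum_{k=1}^Kt_k\big\{\chi_W(p_k)-p_{k,v}+\chi_W(y_k-\psi_{k,v})\big\}+t_K\chi_{W'}(z/t_K)-\sum_{i=1}^{n+1}\frac{z_{v,i}}i .
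$$

The Euclidean coordinates on $\mathbb R^m$ are $x=\big((t_kp_k/\sqrt K)_k,\ (t_ky_k/\sqrt K)_k,\ z\big)$.

Along a line, the second derivative of $\chi_W(y_k-\psi_{k,v})$ is almost everywhere at least $-6|\ddot\psi_{k,v}|$. That of $\chi_W(p_j)$ equals $|\dot p_j|^2$ when $|p_j|<2$. Since $6Q\sum_{k>j}t_k\le t_j/M$, property 3 shows that $g_v^0$ is convex.

The three types of blocks of $\nabla g^0_v$ are

$$
\frac{P_W(p_k)-e_v+r_{k,v}}{\sqrt K},\qquad \frac{P_W(y_k-\psi_{k,v})}{\sqrt K},\qquad P_{W'}(z/t_K)-\Big(\frac{\mathbf 1_{u=v}}i\Big)_{u,i}. \tag{4}
$$

Here $e_v$ is a basis vector. The term $r_{k,v}$ comes from the later switches and satisfies $|r_{k,v}|\le6\sqrt Q\sum_{l>k}t_l/t_k\le1/M$. Thus $|\nabla g_v^0|<9.5$, and $\nabla g_v^0$ is $n^{CK}$-Lipschitz.

The vectors $(1/M)_u$ and $(1/(iM))_{u,i}$ are interior to $W$ and $W'$ respectively. So the average $\bar g^0$ is coercive and at least $-2/M$. Also $\bar g^0(0)\le1/2$.

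**Sets.** Let $\mathsf C_S$ be defined by the following linear inequalities, for all $k,u,i$ and all nonnegative unit vectors $b$:

$$
p_{k,u}\ge-1/M,\qquad z_{u,i}\ge0,\qquad \langle b,y_k\rangle\le2, \tag{5}
$$

$$
\langle b,y_k\rangle-\sum_{u\in S\setminus B}m_u\le\frac14 . \tag{6}
$$

In (6), $B$ is any subset of $S$, and $b$ is supported on supersets of $B$. Each $m_u$ is any one of the affine functions

$$
p_{k,u}\qquad\text{or}\qquad i\,(z_{u,i}/t_k+\alpha),\quad i\in[n+1].
$$

The origin satisfies all these constraints. They form a compact family and hold strictly when $p=y=0$ and $z>0$. Hence every outer normal is a nonnegative combination of normals of active constraints. All of these lie in the orthant $\{p\le0,\ y\ge0,\ z\le0\}$, which proves (b).

**Invariance.** Let $x\in\mathsf C_S$ and $v\in S$. Denote by a dot the derivative along $-\nabla g_v^0(x)$. By (5), $|p_k^-|\le1$ and $|(y_k-\psi_{k,v})^+|\le2$. Therefore (4) gives, coordinatewise,

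$$
t_k\dot p_{k,u}\ge\mathbf 1_{u=v}-p_{k,u}-1/M,\qquad t_k\dot y_k\le\psi_{k,v}-y_k,\qquad i\dot z_{u,i}\ge\mathbf 1_{u=v}-i\alpha .
$$

Moreover $\dot z_{u,i}\ge0$ when $z_{u,i}=0$. So this direction respects every active constraint in (5).

For (6), both kinds of $m_u$ satisfy $t_k\dot m_u\ge\mathbf 1_{u=v}-m_u-1/M$. In addition,

$$
\langle b,\psi_{k,v}\rangle\le\mathbf 1_{v\notin B}=\sum_{u\in S\setminus B}\mathbf 1_{u=v}.
$$

The left side $\Psi$ of (6) thus satisfies $t_k\dot\Psi\le-\Psi+n/M$, which is negative when $\Psi=1/4$. We conclude that $\langle\nabla g_v^0(x),\nu\rangle\ge0$ for every outer normal $\nu$ at $x$.

**The average gradient.** Let $x\in\mathsf C_S$. Call a coordinate $z_{u,i}$ *displaced* if $z_{u,i}\ge\alpha t_K$.

Suppose first that more than $n$ coordinates are displaced. The vector $P_{W'}(z/t_K)$ either has norm $1$ or is the coordinatewise projection onto $[0,\alpha]$. In both cases its norm is at least $\alpha\sqrt n$. By (4),

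$$
|\nabla\bar g^0(x)|\ge\alpha\sqrt n-\sqrt{2/M}\ge K/(128\sqrt n).
$$

Suppose now that at most $n$ coordinates are displaced. For $u\in S$, let $i(u)$ be the least $i$ such that $z_{u,i}$ is not displaced. Then $\sum_{u\in S}i(u)\le2n$. Call stage $k$ *passed* if $|p_k|\le1$ and $|y_k-\psi_k|\le1/2$, and put

$$
B_k=\{u\in S:\ p_{j,u}\ge1/(8n)\text{ for some passed stage }j<k\}.
$$

At a passed stage, $\langle\psi_k,y_k\rangle\ge1/2$. By property 1, we may apply (6) with $B=B_k$ and $b=\psi_k$. For $u\in B_{k+1}\setminus B_k$, choose the second form of $m_u$ with $i=i(u)$, so that $m_u\le2\alpha i(u)$. For the remaining $u$, choose $m_u=p_{k,u}<1/(8n)$. This gives

$$
\sum_{u\in B_{k+1}\setminus B_k}2\alpha\,i(u)\ge\frac18 .
$$

These sets are disjoint, so at most $32n\alpha=K/2$ stages are passed.

Consider a stage that is not passed. If $|p_k|>1$, the $p_k$ block of $\nabla\bar g^0$ has norm at least $1/(2\sqrt K)$. Otherwise, property 2 shows that the $y_k$ block has norm at least $(31/64-6/32)/\sqrt K\ge1/(4\sqrt K)$. Hence $|\nabla\bar g^0(x)|\ge1/6\ge K/(128\sqrt n)$.

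**Conclusion.** Let $\sigma\in\{\pm1\}^m$ lie in the orthant of (b), and set $g_v=g_v^0/10+\zeta\langle\sigma,\cdot\rangle$. Then (c) holds. Since $\bar g^0$ is convex and coercive, (a) and (d) hold when $\zeta>0$ is small enough. ∎

### B.2 Proof of Proposition 4

**Smooth distances.** Let $P_S$ be the projection onto $\mathsf C_S$, and let $d_S(x)=|x-P_Sx|$. The Moreau envelope of $d_S$ with parameter $\gamma$ is convex and within $\gamma/2$ of $d_S$. Its gradient

$$
\nu(x)=(x-P_Sx)/\max\{\gamma,d_S(x)\}
$$

is $\gamma^{-1}$-Lipschitz and is an outer normal at $P_Sx$. For $v\in S$, monotonicity of $\nabla g_v$ and Proposition 3(c) give

$$
\langle\nabla g_v(x),\nu(x)\rangle\ge\langle\nabla g_v(P_Sx),\nu(x)\rangle\ge\zeta|\nu(x)| .
$$

Mollify the envelope at radius $\min\{\gamma/2,\zeta/H\}$. We obtain a smooth, convex, $1$-Lipschitz function $\phi_S\ge0$ with $|\phi_S-d_S|\le\gamma$ and $\nabla^2\phi_S\le\gamma^{-1}$. By Proposition 3(b) and the last display,

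$$
\langle\nabla\phi_S,\nabla\phi_{S'}\rangle\ge0\quad\text{for all }S,S',\qquad \langle\nabla g_v,\nabla\phi_S\rangle\ge0\quad\text{for }v\in S. \tag{7}
$$

**The manifold.** We use a warped product, in the manner of [4]. Let $\mathcal N$ have coordinates $q=(x,(b_S)_S)$, with $b_S\in\mathbb R$, origin $o=(0,0)$, and metric

$$
|dx|^2+\sum_Sa_S(x)^2\,db_S^2,\qquad a_S=e^{\lambda(\phi_S-2\gamma)},\qquad \lambda=\frac{n\log M}\gamma .
$$

The $a_S$ are bounded below, so the metric is complete.

Take tangent vectors $U=u+\sum_Su_SE_S$ and $U'=u'+\sum_Su'_SE_S$, where $E_S=a_S^{-1}\partial_{b_S}$ and $u,u'\in\mathbb R^m$. The only nonzero connection forms are $\pm\partial_ia_S\,db_S$. The structure equations therefore give

$$
\mathrm{Rm}(U,U',U',U)=-\sum_S\frac{\nabla^2a_S}{a_S}[u_Su'-u'_Su]^{\otimes2}-\sum_{\{S,S'\}}\frac{\langle\nabla a_S,\nabla a_{S'}\rangle}{a_Sa_{S'}}(u_Su'_{S'}-u_{S'}u'_S)^2 .
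$$

By convexity of $a_S$ and (7), $-2\lambda^2\le\sec\le0$. Also $2\lambda^2\le n^{CK}$. Since $a_S(0)\le M^{-n}$ and there are at most $M^n$ sets $S$, every point $(0,\omega)$ is within distance $1$ of $o$.

**The functions.** Define

$$
\mathcal N_\omega=\{b=\omega\},\qquad \mathcal N_{v,\omega}=\{b_S=\omega_S\text{ for all }S\not\ni v\}.
$$

These are fixed sets of isometries, namely reflections in the $b_S$, so they are convex. The first is isometric to $\mathbb R^m$.

Along a geodesic, $\ddot x=\sum_Sa_S\dot b_S^2\nabla a_S$. In $\mathcal N_{v,\omega}$, only sets $S\ni v$ contribute to this sum. So (7) shows that $q\mapsto g_v(x)$ is convex on $\mathcal N_{v,\omega}$. Set

$$
G^0_{v,\omega}(q)=\min_{q'=(x',b')\in\mathcal N_{v,\omega}}\{g_v(x')+4\rho(q,q')\},\qquad G_{v,\omega}=G^0_{v,\omega}+\frac\varepsilon8\rho(\cdot,o).
$$

These functions are convex and $5$-Lipschitz, and (a) holds. Since $g_v$ is $1$-Lipschitz,

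$$
G^0_{v,\omega}(q)\ge g_v(x)+3\rho(q,\mathcal N_{v,\omega}),
$$

with equality on $\mathcal N_{v,\omega}$.

Let $q^*=(x^*,\omega)$ be the projection of $q$ onto $\mathcal N_\omega$, and let $r=\rho(q,q^*)$. Then $\operatorname{Exp}^{-1}_{q^*}q=\sum_Su_SE_S$ with $\sum_Su_S^2=r^2$. The function $\rho(\cdot,\mathcal N_{v,\omega})$ is convex and vanishes at $q^*$. Its value at $q$ is thus at least its derivative at $q^*$ along this vector. For $r>0$, this gives

$$
\rho(q,\mathcal N_{v,\omega})\ge\Big(\sum_{S\not\ni v}u_S^2\Big)^{1/2}\ge\frac1r\sum_{S\not\ni v}u_S^2 .
$$

The average of the right side over $v$ is $(1-n/M)r\ge3r/4$. Since $|x-x^*|\le r$, the average $\bar G^0_\omega$ satisfies

$$
\bar G^0_\omega(q)\ge\bar g(x^*)+r,\qquad \bar G^0_\omega(x',\omega)=\bar g(x')\quad\text{for all }x'. \tag{8}
$$

**Proof of (b).** Suppose that $\rho(q,o)\ge100/\varepsilon$. Take either string and $q'=(0,\omega)$. By (8) and Proposition 3(a),

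$$
\bar G_\omega(q)-\bar G_\omega(q')\ge-1+\frac\varepsilon8\{\rho(q,o)-1\}\ge\frac\varepsilon{16}\{\rho(q,o)+1\}+1,
$$

which implies (3).

Now let $\rho(q,o)<100/\varepsilon$. It suffices to find $q'$ with $\rho(q',q^*)\le1$ and

$$
\bar G^0_\omega(q)-\bar G^0_\omega(q')\ge\frac\varepsilon4\rho(q,q')+\frac\gamma2 . \tag{9}
$$

Indeed, the added term $\frac\varepsilon8\rho(\cdot,o)$ costs at most $\frac\varepsilon8\rho(q,q')$. Also $\rho(q',o)\le\rho(q,o)+3$, because the projection is $1$-Lipschitz and fixes $(0,\omega)$.

If $r\ge\gamma$ for one of the two strings, (8) gives (9) with $q'=q^*$.

Otherwise, let $S$ index the bit in which the strings differ. The path through $q$ between the two projections has length less than $2\gamma<1$, and it changes $b_S$ by $1$. So $a_S<1$ at some point of this path, and $d_S<3\gamma$ at that point. For either string, it follows that $d_S(x^*)<5\gamma$. By Proposition 3(d),

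$$
|\nabla\bar g(x^*)|\ge\varepsilon-5H\gamma\ge3\varepsilon/4 .
$$

Move from $x^*$ a distance $t=\varepsilon/(2H)$ against this gradient, to a point $x'$. Then $\bar g(x^*)-\bar g(x')\ge\varepsilon t/2$. With $q'=(x',\omega)$, we have $\rho(q,q')\le r+t$, and the left side of (9) is at least $r+\varepsilon t/2$. Since $\varepsilon t/4\ge\gamma/2$, (9) follows. ∎

### B.3 Proof of Theorem 5

**Smoothing.** We use the following fact [8, Lemma 10]. On a Hadamard manifold with $\sec\ge-1$, the Moreau envelope with parameter $1$ of a convex $1$-Lipschitz function is convex, $1$-Lipschitz and within $1$ of that function, and its gradient is $\coth(1)$-Lipschitz.

Apply this to $20G_j$ after rescaling distances by $1/h$. Add a very small multiple of $\ell(\rho(\cdot,o))$, so that the Hessian is locally bounded away from zero. Then mollify in charts and glue with a partition of unity, as in [14]. The mollifications converge in $C^1$ and preserve the Hessian bounds up to errors that can be made arbitrarily small on each chart.

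We obtain smooth convex functions $F_j$ with

$$
F_j(o)=0,\qquad|dF_j|\le1/10,\qquad\operatorname{Hess}F_j\le1/h .
$$

They satisfy $F_j\ge G_j-h$ everywhere, and $F_j\le G_j+h$ on the ball of radius $R$ about $o$.

**Disjoint half-spaces.** Let $c_1,\dots,c_J$ be mutually orthogonal unit-speed rays from $0$ in $\mathbb H$. Let $s_j$ be the signed distance to the hyperplane orthogonal to $c_j$ at $c_j(h)$, with $s_j(0)=-h$. If $w$ makes an angle $\vartheta$ with $c_j$, and $t=3|w|/h$, then

$$
\sinh(3s_j(w)/h)=\sinh t\,\cos\vartheta\,\cosh3-\cosh t\,\sinh3 .
$$

For all but at most one $j$, we have $\cos\vartheta\le2^{-1/2}$. The right side is then at most $-\cosh t$, so $s_j(w)<-|w|$. In particular, the closed half-spaces $\{s_j\ge0\}$ are disjoint.

Choose a smooth convex $\varphi$ that vanishes on $(-\infty,0]$, with $\varphi'=1$ on $[h,\infty)$ and $\varphi''\le2/h$. Put $\Phi_j=\varphi(s_j)$. Since

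$$
\operatorname{Hess}s_j=\frac3h\tanh(3s_j/h)\,(\mathrm g_{\mathbb H}-ds_j^2),
$$

the function $\Phi_j$ is convex and $1$-Lipschitz, with Hessian at most $3/h$.

**The metric.** Let $\mathrm g_0$ be the product metric, and define

$$
\mathrm g(U,U)=\mathrm g_0(U,U)-2\sum_jdF_j(U)\,d\Phi_j(U).
$$

Near any point, at most one term of the sum is nonzero. Hence $0.9\,\mathrm g_0\le\mathrm g\le1.1\,\mathrm g_0$, and $\mathrm g$ is complete.

To compute the curvature, drop the index $j$. Give $\mathbb R^2$ the flat Lorentzian metric with null basis $e_1,e_2$ and $\langle e_1,e_2\rangle=-1$. Then $\mathrm g$ is the metric induced on the graph of $(F,\Phi)$ in $(\mathcal N\times\mathbb H,\mathrm g_0)\times\mathbb R^2$. The second fundamental form of this graph is $A\,e_1^\perp+B\,e_2^\perp$, where $A$ and $B$ are the $\mathrm g_0$-Hessians of $F$ and $\Phi$.

The tangential parts of $e_1$ and $e_2$ are $-\operatorname{grad}_{\mathrm g}\Phi$ and $-\operatorname{grad}_{\mathrm g}F$. Therefore

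$$
\langle e_1^\perp,e_1^\perp\rangle=-|d\Phi|_{\mathrm g}^2,\qquad\langle e_2^\perp,e_2^\perp\rangle=-|dF|^2_{\mathrm g},\qquad\langle e_1^\perp,e_2^\perp\rangle=-1-\langle dF,d\Phi\rangle_{\mathrm g}<0 .
$$

Restrict $A$ and $B$ to a $\mathrm g$-orthonormal pair $U_1,U_2$. The Gauss equation [19, Chapter 4] reads

$$
\begin{aligned}
\sec_{\mathrm g}(U_1,U_2)={}&\mathrm{Rm}_0(U_1,U_2,U_2,U_1)-|d\Phi|_{\mathrm g}^2\det A-|dF|_{\mathrm g}^2\det B\\
&-(1+\langle dF,d\Phi\rangle_{\mathrm g})(A_{11}B_{22}+A_{22}B_{11}-2A_{12}B_{12}).
\end{aligned}
$$

The matrices $A$ and $B$ are positive semidefinite, with entries $\mathcal O(1/h)$. So each of the four terms lies in $[-Ch^{-2},0]$.

**Proof of (a).** Set $\xi_j=(o,c_j(R))$. The ray joining $(o,0)$ to $\xi_j$ has $\mathrm g$-length $R$.

Let $r=\rho(q,o)\le R$. First go from $(q,0)$ to $(q,c_j(2h))$, at cost $2h$. On the points $(\cdot,c_j(u))$ with $u\ge2h$, we have $\mathrm g\le\mathrm g_{\mathcal N}+d(u-F_j)^2$.

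Now move the first coordinate to $o$ along its geodesic at speed $r$. At the same time, increase $u-F_j$ at the constant speed $a=R-2h+F_j(q)\ge0.7R$. Then $u$ increases, and we reach $\xi_j$ at time $1$. The total length is at most

$$
2h+\sqrt{a^2+r^2}\le R+F_j(q)+r^2/R .
$$

**Proof of (b).** Consider $\Upsilon_j=\max\{s_j,(s_j+h)/2\}-F_j$. On $\{s_j\ge h\}$,

$$
\mathrm g\ge dF_j^2+ds_j^2-2\,dF_j\,ds_j=d\Upsilon_j^2 .
$$

Elsewhere, $|d\Upsilon_j|^2_{\mathrm g_0}\le0.26$. Thus $\Upsilon_j$ is $1$-Lipschitz for $\mathrm g$. Since $\Upsilon_j(\xi_j)=R-h$,

$$
\rho_{\mathrm g}((q,w),\xi_j)\ge R-2h+G_j(q)-\max\{s_j(w),(s_j(w)+h)/2\}.
$$

The maximum is at most $|w|$ for every $j$, because $s_j(w)\le|w|-h$. When $s_j(w)<-|w|$, it is at most $(h-|w|)/2$. ∎

## C Proof of Theorem 7

If $\sum_k\eta_k\le1/4$, take a point mass at distance $1$ from $\theta_0$. The final gradient then has norm at least $3/5$. So assume $\sum_k\eta_k>1/4$.

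**Selecting times.** Put $t_k=\kappa^{-1/2}+\sum_{k<i\le n}\eta_i$, and let $k_0\ge1$ be the least index with $t_{k_0}\le1/4$. Then

$$
\sum_{k\ge k_0}\eta_k/t_k\ge\log(t_{k_0-1}/t_n)\ge\tfrac14\log\kappa .
$$

Let $\epsilon=\min\{1,\log\kappa/\sqrt n\}$. Since $\sum_{m\le n}m^{-1/2}\le2\sqrt n$, there is $m\le n$ such that $m$ indices $k\ge k_0$ satisfy $\eta_k/t_k\ge\epsilon/(8\sqrt m)$. Call these times *selected*.

Set $\alpha=10^{-4}\epsilon/\sqrt m$ and $N=\lceil1/(2\alpha^2)\rceil\ge4m$. At selected times, $\eta_k\ge1000\,\alpha t_k$. Also $\alpha\ge10^{-4}/n$.

**The law.** Take $N$ hyperbolic planes and $\theta_0=(o,\dots,o)$. To draw $X$, first choose a coordinate $J$ uniformly. Draw $X^J$ uniformly on the circle of radius $1/2$ about $o$. Draw the other coordinates independently and uniformly on the circle of radius $\alpha$.

Then A2 holds, and the iterates stay in the unit ball. Step $k$ moves each coordinate toward the corresponding coordinate of $X_k$, by a fraction in $[\eta_k/3,\eta_k]$. Write $r_k^j=\rho(\theta^j_k,o)$.

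**A displaced coordinate has a slope.** Suppose that $\theta$ is in the unit ball and $r=\rho(\theta^j,o)\ge20/\kappa$. Condition on $a=\rho(X^j,o)\ge\alpha$. With probability $0.99$, the angle at $o$ between $\theta^j$ and $X^j$ is at least $\pi/100$. The hyperbolic law of cosines then gives

$$
\rho(\theta^j,X^j)\ge r+a-10/\kappa\ge a+r/2 .
$$

By convexity, the outward radial derivative of $\rho(\cdot,X^j)$ at $\theta^j$ is then at least $1/2$. The weight $(1+\rho^2(\theta,X))^{-1/2}$ always lies in $[1/3,1]$. So the outward derivative of $f$ in coordinate $j$ is at least

$$
(0.99/12-0.01)\,\mathbb E[r+a]\ge0.07\alpha .
$$

**Counting displaced coordinates.** *Mark* coordinate $j$ at a selected time $k$ if $r^j_k\ge\eta_k/50$. Suppose that fewer than $m$ coordinates have been marked before a selected time $k$. There are two cases.

- Some unmarked $j$ has $r^j_{k-1}\ge\eta_k/20$. If $J_k\ne j$, then $r_k^j\ge\eta_k/40-\alpha\eta_k$, so $j$ becomes marked.
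- No such $j$ exists. If $J_k$ is unmarked, it moves by at least $\eta_k(1/2-1/40)/3$, so it becomes marked.

In both cases, a new coordinate is marked with conditional probability at least $1/2$. The expected number of marked coordinates is therefore at least $m/2$.

If $j$ is first marked at time $k$, then

$$
r_n^j\ge(1-t_k)r_k^j-\alpha t_k-\sum_{i>k}\eta_i\mathbf 1_{J_i=j}.
$$

The last sum has conditional mean at most $t_k/N\le\alpha t_k$. By Markov's inequality, with conditional probability at least $1/2$,

$$
r_n^j\ge12\alpha t_k\ge12\alpha\kappa^{-1/2}\ge20/\kappa ,
$$

where the last step uses $\kappa\ge n^C$. Hence

$$
\mathbb E\|\operatorname{grad}f(\theta_n)\|^2\ge\frac m4(0.07\alpha)^2=c\,\epsilon^2 .\qquad∎
$$
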